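\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\tilde{V}_n}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\sech}{sech}

\title{Local asymptotics and a sharp tail transition for the power spectrum variance test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomness test of Iwasaki and Umeno uses the scaled variance of the power spectrum of an $n$-bit sequence, which is asymptotically standard normal.
This limit does not determine the probability of a single value or the accuracy of a small p-value.
We derive the probability of each value with relative error $O(n^{-\delta})$, down to probabilities $\exp(-n^{3/8-\varepsilon})$.
In the upper tail, the normal law with its cubic correction is valid up to $\frac32(n/2)^{1/6}$ standard deviations, and the constant $\frac32$ is sharp.
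We also derive local Edgeworth expansions of every order, and a p-value whose error has the smallest possible order $n^{-3/2}$.
\end{abstract}

\section{Introduction}
A randomness test turns a bit sequence into a p-value, and the p-value is only as reliable as the reference distribution behind it.
The Discrete Fourier Transform Test (DFTT) of NIST SP800-22 \cite{NIST} is a well-known example.
Its variance was fitted to pseudo random data by Kim et al.\ \cite{Kim} and fitted again by Pareschi et al.\ \cite{Pareschi}.

Iwasaki and Umeno \cite{IU} avoided fitting by changing the statistic.
For $X=(x_0,\dots,x_{n-1})\in\{\pm1\}^n$, their p-value is defined in three steps:
\begin{enumerate}
\item Form the Fourier coefficients $S_j(X)=\sum_a x_ae^{2\pi iaj/n}$.
\item Form the variance of the power spectrum and its scaled version,
\[
V_n=\frac1{n^3}\sum_{j=0}^{n-1}|S_j(X)|^4-1,\qquad \V=\sqrt{\frac n8}\,(V_n-\E V_n).
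\]
\item Output $p=\mathrm{erfc}(|\V|/\sqrt2)$.
\end{enumerate}
Probabilities refer to the null hypothesis that $X$ is uniform.
Their main result is that every moment of $\V$ tends to the corresponding standard normal moment.

Limit laws are also known for other nonlinear functions of the periodogram \cite{FS} and for a smoothed DFTT \cite{Savelov}.
Katz and Ramirez \cite{KR} proved convergence of moments for the aperiodic analogue of $V_n$, and Chen, Fang and Zhang \cite{CFZ} extended the resulting normal limit to a functional one.

The closest quantitative results we know are general theorems on homogeneous sums, which apply to the quartic part of $\V$.
D\"obler and Krokowski \cite{DK} bound the Kolmogorov distance; their bound is at best of order $n^{-1/2}$ here.
Fang and Koike \cite[Theorem 3.3]{FK} bound the relative error of tails; their range is at most of order $n^{1/18}$ standard deviations here.
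Local limit theorems have been proved for some other polynomials of random bits \cite{Berkowitz,SS}, but the local limit fails for the similar count of arithmetic progressions in $\mathbb Z_n$ \cite{BSS}.
These works leave three questions about $\V$:
\begin{itemize}
\item What is the probability of each value, in the center and in the tails?
\item Where does the normal approximation end, and what replaces it?
\item How accurate can a p-value based on $\V$ be?
\end{itemize}

To describe our answers, put $\tau=\gcd(n,2)$ and $\gamma=5\sqrt2/3$.
Let $d_n=32$ if $n\equiv2\pmod4$ and $d_n=16$ otherwise, and put $h=d_n/\sqrt{8n^3}$.
Let $\mathcal L$ be the coset of $h\mathbb Z$ containing $\V(1,\dots,1)$.
Write $\varphi,\Phi$ for the standard normal density and distribution function.
With independent standard normal $g_1,g_2$, define
\begin{gather*}
\psi(u)=\varphi(u)\exp\Big(\frac{\gamma\min(u,n^{1/4})^3}{\sqrt n}\Big),\qquad
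R=\frac1{\sqrt{8n}}\sum_{i=1}^{\tau}(g_i^2-2)^2,\\
f_n(z)=\E\,\psi(z-R).
\end{gather*}
The variable $R$ represents the real coefficients, namely $S_0$ and, for even $n$, $S_{n/2}$.
Our main result (Theorem \ref{main}) is that, for each $\rho<3/8$ and some $\delta>0$,
\[
\PP(\V=z)=\big(1+O(n^{-\delta})\big)\,h f_n(z)+O(e^{-n^\rho})
\qquad\text{uniformly in }z\in\mathcal L.
\]
It shows that the normal range ends at $z=\frac32(n/2)^{1/6}$ (Theorem \ref{threshold}), and it remains valid through and beyond this transition.
In the center we obtain expansions of every order (Theorem \ref{edge}).
For sums of independent variables with stretched exponential tails, transitions of this kind go back to Nagaev \cite{Nagaev}.

Section 2 derives these results.
Section 3 uses them to compute p-values, Section 4 evaluates the Type 1 error, and Section 5 concludes.

\section{Variance of power spectrum}
Each subsection ends with the statement that it proves.
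Indices of $X$ lie in $\mathbb Z_n$, and $\e(\theta)=e^{2\pi i\theta}$.
We write $\|\cdot\|_p$ for the $\ell^p$ norm of a vector and $\|\cdot\|_{L^q}$ for the norm of a random variable.
Fix $\frac13<\rho<\rho_1<\rho_2<\frac38$ and put
\[
T=n^{\rho_1/2},\qquad q=n^{\rho_2},\qquad \omega=\sqrt q,\qquad M=\log^2n .
\]
The length $n$ is large. The positive constants $c,C,\delta$ do not depend on $n$ or $z$ and may change from line to line.

We use two concentration inequalities \cite{Ledoux}.
If $F$ is $\sigma$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{conc}
\PP(|F(y)-\E F(y)|\ge t)\le Ce^{-ct^2/\sigma^2}
\end{equation}
when $y$ is a standard normal vector, and also (Talagrand) when $F$ is convex and $y$ has independent coordinates in $[-1,1]$.
In both cases $\|F\|_{L^q}\le|\E F|+C\sigma\sqrt q$.

\subsection{Values and cumulants}
As in \cite{IU}, we start from the identity
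\[
W(x):=\frac1n\sum_j|S_j(x)|^4=\sum_{a+c=b+d}x_ax_bx_cx_d\qquad(x\in\mathbb R^n).
\]
Thus $\V=(W-\E W)/\sqrt{8n^3}$.
There are $2n^2-n$ solutions with $\{a,c\}=\{b,d\}$.
In the other solutions these sets are disjoint, and $(\tau-1)n$ of them have $a=c$ and $b=d$.
Hence
\[
W(X)=2n^2+(\tau-2)n+W_4+W_2,
\]
where $W_4$ is the sum over distinct $a,b,c,d$, and $W_2$ is a combination of the $x_bx_d$, $b\ne d$, with bounded coefficients.\footnote{So $\E V_n=1-1/n$ for odd $n$. The arXiv version of \cite{IU} has $1-1/(2n)$; its limit theorem is not affected.}

First we locate the values.
Put $\xi_a=(1-x_a)/2$ and $w=\sum_a\xi_a$.
Then $S_0(X)=n-2w$ and $S_j(X)=-2S_j(\xi)$ for $j\neq0$, so $W(X)=16W(\xi)+((n-2w)^4-16w^4)/n$.
Sorting the solutions counted by $W(\xi)$ as above gives
\begin{equation}\label{Y}
\begin{gathered}
Y:=\frac{W(X)-n^3}{16}=8Q+4A+2D+P(w),\\
P(w)=2w^2-w-2w^3+\tfrac12nw(3w-n).
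\end{gathered}
\end{equation}
Here the counts are taken inside $\{a:\xi_a=1\}$:
\begin{itemize}
\item $Q$ counts unordered pairs of disjoint two-element sets with equal sums.
\item $A$ counts the $(a,\{b,d\})$ with $b\ne d$ and $2a=b+d$.
\item $D$ counts the sets $\{a,a+n/2\}$, and $D=0$ for odd $n$.
\end{itemize}
The number $P(w)$ is an integer, and it is even when $n\equiv2\pmod 4$.
Therefore $\V\in\mathcal L$.

Next we compute the variance.
The polynomial $W_4/8$ is a sum of $n^3/8+O(n^2)$ monomials, and a monomial is repeated only if its index set is $\{a,a+\frac n2,b,b+\frac n2\}$.
So $\operatorname{Var}W=8n^3+O(n^2)$.

In a nonzero term of $\E W_4^3$, any two of the three quadruples share exactly two indices.
There are $6^3\cdot2^3$ patterns: each quadruple chooses the two positions shared with the next one, and the shared positions are matched.
For two of the six choices, the equation of the quadruple equates the sums of two shared pairs.
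For the other four it equates their differences, with a sign fixed by the pattern.
The three equations are dependent exactly when all concern sums ($64$ patterns), or all concern differences and the signs are consistent ($256$ patterns).
Each of these patterns gives $n^4+O(n^3)$ terms, and every other pattern gives $O(n^3)$.
In $\E W_4^2W_2$ the quadruples must share three indices, so this moment is $O(n^3)$, as are $\E W_4W_2^2$ and $\E W_2^3$.
Thus the third cumulant of $W$ is $320n^4+O(n^3)$.

For higher cumulants, write $m$ copies of $a+c=b+d$ as rows, with $4m$ positions in all.
The Leonov--Shiryaev formula \cite{LS} gives
\begin{equation}\label{diagram}
\kappa_m(W)=\sum_\pi N(\pi)\prod_{B\in\pi}\kappa_{|B|}(x_0).
\end{equation}
Here $\pi$ runs over partitions of the positions whose blocks connect all rows, and $N(\pi)$ counts solutions that are constant on blocks.
Only partitions into even blocks contribute.
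The multigraph joining rows to blocks then has an Euler circuit.
Pairing consecutive edges of the circuit at each block gives a pairing $\pi'$ that refines $\pi$ and still connects all rows.
View its $2m$ pairs as edges between rows and take a spanning tree.
The values on the other $m+1$ edges determine those on the tree, one leaf at a time.
So $N(\pi)\le N(\pi')\le n^{m+1}$.

We have $|\kappa_k(x_0)|\le(k-1)!$, because $\log\cosh t=\sum_j\log(1+\lambda_jt^2)$ with $\lambda_j>0$ and $\sum_j\lambda_j=\frac12$.
The sum of $\prod_B(|B|-1)!$ over all partitions is $(4m)!$.
We have proved the following.

\begin{lemma}\label{cum}
The variable $\V$ takes values in $\mathcal L$. Its cumulants satisfy $\kappa_1=0$,
\[
\kappa_2=1+O(n^{-1}),\qquad \kappa_3=6\gamma n^{-1/2}+O(n^{-3/2}),\qquad |\kappa_m|\le(4m)!\,n^{1-m/2}.
\]
\end{lemma}

\subsection{Derivatives}
We extend the statistic to real vectors by
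\[
H(x)=W(x)/n-4\|x\|_2^2+2n+2-\tau ,
\]
so that $\V=H(X)/\sqrt{8n}$.
With $U_a(x)=\sum_{b+d-c=a}x_bx_cx_d$, we have
\begin{equation}\label{der}
\begin{aligned}
\partial_aH&=\tfrac4nU_a-8x_a,&
\partial_a^2H&=\tfrac8n(\|x\|_2^2-n)+\tfrac4n(x*x)_{2a},\\
\partial_a^3H&=24x_a/n,&\partial_a^4H&=24/n .
\end{aligned}
\end{equation}
Call $x$ \emph{mixed} if its coordinates are independent and each is either a uniform sign or standard normal.
Put $\Gamma=q^{3/2}n^{-1/4}\ge n^{1/4}$.
We claim that for every mixed $x$,
\begin{equation}\label{U}
\big\|\,\|U(x)\|_4\big\|_{L^q}\le Cn\Gamma .
\end{equation}

First let $x=g$ be a standard normal vector.
Let $Z=\mathcal Fg$, $Z_j=S_j(g)/\sqrt n$, be its unitary Fourier transform.
The $Z_j$ are symmetric, and independent apart from $Z_{-j}=\overline{Z_j}$.
We have $U(g)/n=\mathcal F^{-1}(v+v')$, where
\[
v_j=\min(|Z_j|^2,M)Z_j,\qquad v'_j=(|Z_j|^2-M)_+Z_j .
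\]
Each coordinate of $\mathcal F^{-1}v$ is a normalized sum of independent centered variables with bounded fourth moments.
So $\E\|\mathcal F^{-1}v\|_4\le Cn^{1/4}$.
This norm is $3M$-Lipschitz in $g$, and $M\sqrt q\le n^{1/4}$, so its $L^q$ norm is $O(n^{1/4})$.
The Hausdorff--Young inequality gives
\[
\|\mathcal F^{-1}v'\|_4\le n^{-1/4}\|v'\|_{4/3}\le8n^{-1/4}\Delta^3,\qquad
\Delta^2:=\sum_j\big(|Z_j|-\tfrac12\sqrt M\big)_+^2 .
\]
Since $\Delta$ is $1$-Lipschitz and $\E\Delta^2\to0$, we get $\|\Delta^3\|_{L^q}\le Cq^{3/2}$.
This proves (\ref{U}) for $g$.

For mixed $x$, let $U^\circ$ be the part of $U$ with $b,c,d$ distinct. Then
\[
U_a-U_a^\circ=2x_a\|x\|_2^2+\sum_bx_b^2x_{2b-a}-2x_a^3,
\]
so $\|U-U^\circ\|_4\le5\|x\|_2^2\|x\|_4$.
By (\ref{conc}), the $L^{3q}$ norms of $\|x\|_2$ and $\|x\|_4$ are $O(n^{1/2})$ and $O(n^{1/4})$.
So $U$ and $U^\circ$ are interchangeable in (\ref{U}).
We can couple $x$ and $g$ so that $\E[\sqrt{\pi/2}\,g_a\mid x]=x_a$, with the $g_a$ independent given $x$.
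For a sign take $x_a=\operatorname{sgn}g_a$; for a normal coordinate add independent normal noise.
Multilinearity gives $U^\circ(x)=(\pi/2)^{3/2}\E[U^\circ(g)\mid x]$, and Jensen's inequality proves (\ref{U}).

By the inequalities of Markov and Bernstein, with probability at least $1-e^{-3q}$,
\[
\|U\|_4\le Cn\Gamma,\qquad\|x\|_4\le Cn^{1/4},\qquad\big|\|x\|_2^2-n\big|\le C\sqrt{nq}.
\]
On this event $\sum_a(x*x)_{2a}^2\le2W=2\langle x,U\rangle\le Cn^{7/4}\Gamma\le Cn^2q$.
Inserting these bounds in (\ref{der}), we obtain the next lemma.

\begin{lemma}\label{grad}
For every mixed $x$, with probability at least $1-e^{-3q}$,
\[
\sum_a(\partial_aH)^4\le C\Gamma^4\qquad\text{and}\qquad\sum_a(\partial_a^2H)^2\le Cq .
\]
\end{lemma}

\subsection{Characteristic function}
We bound $\chi(t)=\E e^{it\V}$ on the whole interval $|t|\le\pi/h$ by decoupling, a method used for local limit theorems in \cite{Berkowitz,SS}.
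Let $\xi^1,\dots,\xi^k$ be independent groups of uniform $0/1$ bits and let $\Theta$ be a real $k$-linear form.
Let $|F_j|\le1$, with $F_j$ not depending on $\xi^j$.
Then $k$ applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{dec}
\Big|\E\,\e(\Theta(\xi^1,\dots,\xi^k))\prod_jF_j\Big|^{2^k}\le\E\,\e(\Theta(y^1,\dots,y^k)).
\end{equation}
The coordinates of the $y^j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.
Such a variable $y$ has $\E\,\e(\theta y)=\cos^2\pi\theta$.

\paragraph{A quadrilinear form.}
Consider
\[
B_\ell(\alpha)=\E\,\e\Big(\alpha\sum_{0\le i,j,k<\ell}y^1_iy^2_jy^3_ky^4_{i+j+k}\Big)=\E\prod_i\cos^2(\pi\alpha v_i),
\]
where $v=y^1*y^2*y^3$ is the convolution on $\mathbb Z$ of three vectors of length $\ell$.
We first show that
\begin{equation}\label{base}
B_\ell(\alpha)\le e^{-c\alpha^2\ell^3}+Ce^{-c\sqrt\ell}\qquad(|\alpha|\le\ell^{-5/4}).
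\end{equation}
Let $\hat y(\theta)=\sum_{i<\ell}y_i\e(i\theta)$.
Its second and fourth moments give $\E|\hat y(\theta)|\ge c\sqrt\ell$.
If $\Omega\subset[0,1]$ has measure at least $\varepsilon$, then $\int_\Omega|\hat y|$ is convex and $1$-Lipschitz in $y$.
By (\ref{conc}), it exceeds $c\varepsilon\sqrt\ell$ except with probability $Ce^{-c\varepsilon^2\ell}$.
Since $\int_0^1|\hat y|^2\le\ell$, we then have $|\hat y|\ge c\varepsilon\sqrt\ell$ on a subset of $\Omega$ of measure at least $c\varepsilon^2$.
Apply this to $y^1,y^2,y^3$ in turn.
Parseval's identity gives $\|v\|_2^2\ge c\ell^3$ except with probability $Ce^{-c\ell}$.

The function $(\int_0^1|\hat y|^4)^{1/4}$ is convex and $\ell^{1/4}$-Lipschitz, with mean $O(\sqrt\ell)$.
So $\|y^1*y^2\|_2\le C\ell$ except with probability $Ce^{-c\sqrt\ell}$.
Hoeffding's inequality in $y^3$ then gives $\|v\|_\infty\le\ell^{5/4}/2$, with an exceptional probability of the same form.
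Now (\ref{base}) follows from $\cos^2\pi\theta\le e^{-\pi^2\theta^2}$ for $|\theta|\le\frac12$.

To reach larger $\alpha$, note that setting one variable to zero cannot decrease the right side of (\ref{dec}).
Indeed, after averaging over its group, this only deletes a factor $\cos^2$.
(Lovett \cite{Lovett} proved an analogous monotonicity over finite fields.)
Let $\mathcal D_m$ be the classical set of integers in $[0,m)$ whose digits in base $4$ are $0$ or $1$.
It has at least $\sqrt m/2$ elements, and in it the equations $j_1+j_2=2j_3$ and $j_1+j_2+j_3=3j_4$ have only constant solutions.

Let $L=\lfloor n/100\rfloor$ and $3\ell\le L$.
In $B_L$, keep the indices in $3\ell j+[0,\ell)$ in the first three groups and those in $9\ell j+[0,3\ell)$ in the fourth, for $j\in\mathcal D_{\lfloor L/3\ell\rfloor}$.
The form splits into independent copies of the form of length $\ell$, one for each $j$.
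If $\ell\le L<3\ell$, keep just one copy. In both cases
\[
B_L(\alpha)\le B_\ell(\alpha)^{c\sqrt{L/\ell}} .
\]
Fix a small $\alpha_0>0$.
For $L^{-5/4}<|\alpha|\le\alpha_0$ take $\ell=\lfloor|\alpha|^{-4/5}\rfloor$, so that $B_\ell\le e^{-c\sqrt\ell}$ by (\ref{base}).
For $\alpha_0<|\alpha|\le\frac12$ use $B_1=1-\frac18\sin^2\pi\alpha$.
For $|\alpha|\le L^{-5/4}$ use (\ref{base}) directly. Altogether,
\begin{equation}\label{BL}
B_L(\alpha)\le C\exp\big(-c\min(\alpha^2n^3,\sqrt n)\big)\qquad(|\alpha|\le\tfrac12).
\end{equation}

\paragraph{General $t$.}
Take four groups of positions
\[
i_1,\quad 30L+i_2,\quad 10L-i_3,\quad 20L+i_4\qquad(0\le i_1,i_2,i_3<L,\ \ 0\le i_4<3L),
\]
and fix all other bits.
Four positions, one from each group, split into two pairs with equal sums exactly when $i_1+i_2+i_3=i_4$, and the splitting is then unique.
So by (\ref{Y}), the terms of $Y$ that involve all four groups make up $8$ times the form in $B_L$.
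Put $t_*=\pi\sqrt{8n^3}/64$, so that $|\chi(t)|=|\E\,\e(tY/(8t_*))|$.
By (\ref{dec}), $|\chi(t)|^{16}\le B_L(t/t_*)$.
Write $t=kt_*+t'$ with $k\in\mathbb Z$ and $|t'|\le t_*/2$.
Since $B_L$ has period $1$, (\ref{BL}) gives
\[
|\chi(t)|\le C\exp\big(-c\min(t'^2,\sqrt n)\big).
\]

\paragraph{The remaining intervals.}
It remains to bound $|\chi(t)|=|\E\,\e(kY/8)e^{it'\V}|$ for $|t'|\le\sqrt q$ and $1\le|k|\le64/d_n$.
Put $m=\lfloor q\rfloor$.
We choose a set $\mathcal A$ of at most $3m$ positions such that, however the other bits are fixed,
\begin{equation}\label{walsh}
\Big|\E_{\mathcal A}\Big[\e(kY/8)\prod_{a\in S}x_a\Big]\Big|\le Ce^{-cm}\qquad(S\subset\mathcal A,\ |S|\le m/2).
\end{equation}
The function $\e(kP(w)/8)$ has period $16$, so it equals $\sum_{r=0}^{15}c_r\e(rw/16)$ with $|c_r|\le1$.
We treat each $r$ separately. There are three cases.
\begin{itemize}
\item Let $k$ be odd. Then $\e(kY/8)=(-1)^A\e(kD/4)\e(kP/8)$.
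Let $\mathcal A$ consist of the three groups $i$, $10L+i$, $20L+i$, where $i$ runs over $m$ elements of $\mathcal D_L$.
The terms of $A$ that involve all three groups are $\sum_i\xi_i\xi_{10L+i}\xi_{20L+i}$.
So (\ref{dec}) gives the bound $(3/4)^{m/8}$.
\item Let $k=\pm2$ and let $n$ be even. Then $\e(kY/8)=(-1)^D\e(kP/8)$.
Let $\mathcal A$ consist of $m$ pairs $\{a,a+n/2\}$.
Each pair contributes a factor of modulus $|1+u+u'-uu'|/4\le2^{-1/2}$, where $|u|=|u'|=1$.
\item Otherwise $\e(kY/8)=\e(kP(w)/8)$.
This changes sign when $w$ increases by $4$ (for $k=\pm2$, $n$ odd), by $2$ (for $k=\pm4$, $n$ odd), or by $1$ (for $k=\pm4$, $4\mid n$).
So $c_0=0$. Take any $m$ positions.
For $r\ne0$, each position outside $S$ contributes a factor of modulus at most $\cos(\pi/16)$.
\end{itemize}

Call a fixing of the other bits good if all its completions satisfy the bounds of Lemma \ref{grad}.
A fixing is bad with probability at most $2^{3m}e^{-3q}\le e^{-cq}$.
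For a good fixing, (\ref{der}) shows that flipping a bit of $\mathcal A$ changes $H$ by $O(\Gamma)$.
So $t'\V$ varies over the completions by $O(mq^2n^{-3/4})=o(m)$.

Fix a small $\varepsilon>0$ and expand $e^{it'\V}$ to order $\lfloor\varepsilon m\rfloor$ around its value at one completion.
The error is at most $e^{-m}$.
The result is a polynomial of degree at most $4\varepsilon m$ in the signs, bounded by $2$, so its multilinear coefficients are bounded by $2$.
Their number is at most $\sum_{i\le4\varepsilon m}\binom{3m}{i}\le e^{cm/2}$, with $c$ from (\ref{walsh}), if $\varepsilon$ is small enough.
Hence (\ref{walsh}) gives $|\chi(t)|\le Ce^{-cq}$, and all $t$ are covered.

\begin{lemma}\label{cf}
For $|t|\le\pi/h$, we have $|\chi(t)|\le C\exp(-c\min(t^2,q))$.
\end{lemma}

\subsection{Smoothed distribution}
We smooth with the density $K(u)=\frac\omega\pi\sech(\omega u)$, whose Fourier transform is $\hat K(t)=\sech(\pi t/2\omega)$.
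It is suited to relative errors because
\begin{equation}\label{kernel}
K(u+v)\le e^{\omega|v|}K(u),\qquad|K^{(i)}|\le C\omega^iK\quad(i\le4).
\end{equation}

\paragraph{Replacing signs by normal variables.}
We use a multiplicative version of Lindeberg's method; see \cite{MOO} for the additive version for polynomials.
Fix $z\in\mathbb R$, and put $F(x)=K(H(x)/\sqrt{8n}-z)$ and $\beta=\omega/\sqrt{8n}$.
Let $\mu(s)=\E F(x)$, where each coordinate is independently normal with probability $s$ and a sign otherwise.
Then $\mu'(s)$ is the sum over $a$ of the change of $\E F$ when $x_a$ is switched from a sign to a normal variable.

Expand in $x_a$ around $0$; the first three moments agree.
The resulting remainder bound does not involve $x_a$, and $\PP(|x_a|\le1)\ge\frac12$. Therefore
\begin{equation}\label{lind}
|\mu'(s)|\le C\sum_a\E\Big[1_{|x_a|\le1}\,\Lambda^4\sup_{|u|\le\Lambda}|\partial_a^4F(x+ue_a)|\Big],
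\end{equation}
where $e_a$ is the $a$-th unit vector and $\Lambda=2+|g_0|$, with $g_0$ standard normal and independent of $x$.
The integrand is at most $(n+\|x\|_2+\Lambda)^C$.
So the event that $\Lambda>\sqrt q$, or that $x$ violates the bounds of Lemma \ref{grad}, contributes $O(e^{-cq})$.

Outside this event put $\eta_a=\max_{1\le i\le4}|\beta\partial_a^iH(x)|^{1/i}$.
By (\ref{der}) and Lemma \ref{grad},
\[
\sum_{a:|x_a|\le1}\eta_a^4\le C(\beta^4\Gamma^4+\beta^2q+\beta)\le C\Big(\frac{q^8}{n^3}+\frac{q^2}n+\sqrt{\frac qn}\Big)\le Cn^{-\delta}.
\]
In particular $\eta_a\le\frac14$ for these $a$.
For $|u|\le\Lambda$, Taylor's formula gives $|\beta\partial_a^iH(x+ue_a)|\le\eta_a^ie^{\Lambda}$ for $1\le i\le 4$, and
\[
\beta|H(x+ue_a)-H(x)|\le\Lambda+\frac{\Lambda^2}8+\frac{\beta(4\Lambda^3+\Lambda^4)}n\le\Lambda+\frac{\Lambda^2}8+1 .
\]
By the chain rule and (\ref{kernel}), the supremum in (\ref{lind}) is at most $C\eta_a^4F(x)e^{5\Lambda+\Lambda^2/8}$.
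Integrating over $\Lambda$ gives $|\mu'|\le Cn^{-\delta}\mu+Ce^{-cq}$.
By Gronwall's inequality,
\begin{equation}\label{compare}
\E K(\V-z)=\mu(0)=(1+O(n^{-\delta}))\,\mu(1)+O(e^{-cq}).
\end{equation}

\paragraph{The normal model.}
For a standard normal vector, $H=\sum_j\zeta(|Z_j|^2)+2-\tau$ with $\zeta(v)=v^2-4v+2$.
Separating the $\tau$ real coefficients, we have in distribution
\[
\frac H{\sqrt{8n}}=R+\Sigma+\frac{2-3\tau}{\sqrt{8n}},\qquad
\Sigma=\frac1{\sqrt{2n}}\sum_{j=1}^N\zeta(E_j),\qquad N=\frac{n-\tau}2 .
\]
The $E_j$ are standard exponential, independent of each other and of $R$.
By (\ref{kernel}), dropping the constant changes $\mu(1)$ by a factor $1+O(\beta)$.

Let $\mathcal J=\{j:E_j>M\}$ and $l=|\mathcal J|$, and let $\Sigma''\geq0$ be the part of $\Sigma$ indexed by $\mathcal J$.
Obtain $\Sigma'$ from $\Sigma$ by replacing each $E_j$, $j\in\mathcal J$, with a fresh exponential variable conditioned to be at most $M$.
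Then $\Sigma'$ has $N$ independent truncated terms and is independent of $(R,l,\Sigma'')$.
Moreover $\omega|\Sigma-\Sigma'-\Sigma''|\le l$.

The first three moments of $\zeta(E_1)$ are $0,4,80$, and truncation changes them by $O(n^{-10})$.
For complex $|\lambda|\le n^{1/5}$ each term of $\lambda\Sigma'$ has modulus at most $1$, so Taylor's formula gives
\[
\E e^{\lambda\Sigma'}=\exp\big(\lambda^2/2+\gamma\lambda^3/\sqrt n+O(n^{-1/5})\big).
\]
For real $|u|\le T$, Fourier inversion on the line $\lambda=u+it$ gives
\[
\E K(\Sigma'-u)=\frac1{2\pi}\int_{\mathbb R}e^{-\lambda u}\,\E e^{\lambda\Sigma'}\sec\Big(\frac{\pi\lambda}{2\omega}\Big)dt .
\]
For $|t|\le\log n$ the integrand is $\sqrt{2\pi}\,\psi(u)e^{-t^2/2}(1+O(n^{-\delta}))$.
For $\log n<|t|\le n^{1/5}/2$ it is $O(\psi(u)e^{-t^2/3})$.
For larger $|t|$ it is $O(\psi(u)e^{-|t|/\omega})$, because $|\E e^{\lambda\Sigma'}|\le\E e^{u\Sigma'}$.
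If $|u|>T$, we use instead $K(v)\le\omega e^{\pm Tv}$ and the bound $\psi(u)\le e^{-u^2/3}$, which holds for all $u$.
Thus
\begin{equation}\label{bulk}
\E K(\Sigma'-u)=(1+O(n^{-\delta}))\psi(u)+O(e^{-T^2/4})\qquad(u\in\mathbb R).
\end{equation}

\paragraph{Large coefficients.}
We now show that a large complex coefficient is always less likely than a real one with the same effect.
Put $\nu(r)=(n/2)^{1/4}\sqrt r$. Then
\begin{equation}\label{Rtail}
\PP(\nu(R)\ge y)\le e^{2-y},\qquad
\PP\big(r\le R<r+\tfrac1n\big)\ge n^{-C}e^{-\nu(r)}
\end{equation}
for $y\in\mathbb R$ and $0\le r\le n$.
The first bound follows from $\nu(R)\le2+\frac12(g_1^2+g_2^2)$.
For the second, require $g_1^2-2-2\nu(r)$ and $g_2^2-2$ to lie in $[0,n^{-3}]$.
Since $\nu$ is subadditive, $\nu(R+\Sigma'')\le\nu(R)+\sum_{j\in\mathcal J}E_j/\sqrt2$. Hence
\begin{align*}
\E[e^l;\ l\ge1,\ R+\Sigma''\ge r]
&\le e^{2-\nu(r)}\sum_{i\ge1}\Big(eN\int_M^\infty e^{-(1-1/\sqrt2)v}dv\Big)^i\\
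&\le e^{-\nu(r)-cM}.
\end{align*}

Put $k(r)=\E K(\Sigma'+r-z)$ and cut $[0,n)$ into intervals of length $1/n$.
On each interval $k$ varies by a factor at most $e$.
Comparing the last display with (\ref{Rtail}) on each interval, we find
\begin{align*}
\E[K(R+\Sigma-z);\ l\ge1]&\le\E[e^lk(R+\Sigma'');\ l\ge1]\\
&\le n^{-1}\E k(R)+\omega e^{-\nu(n)} .
\end{align*}
The event $l=0$ contributes exactly $(1-e^{-M})^N\E k(R)$.
Finally, (\ref{bulk}) evaluates $\E k(R)$ in terms of $f_n(z)$.
Together with (\ref{compare}), this gives the following.

\begin{lemma}\label{smooth}
Uniformly in $z\in\mathbb R$,
\[
\E K(\V-z)=(1+O(n^{-\delta}))f_n(z)+O(e^{-cT^2}).
\]
\end{lemma}

\subsection{Distribution of $\V(X)$}
We remove the smoothing by analytic continuation. Consider the entire function
\[
G(u)=\frac1{2\pi}\int_{-T}^T\chi(t)\hat K(t)e^{-itu}dt .
\]
Put $\epsilon_n=e^{-c_0T^2}$ with $c_0>0$ small.
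By Lemma \ref{cf} and the decay of $\hat K$, we have $G(u)=\E K(\V-u)+O(\epsilon_n)$ for real $u$.
Since $1/\hat K(t)=\cosh(\pi t/2\omega)$, lattice inversion and Lemma \ref{cf} give, for $z\in\mathcal L$,
\begin{equation}\label{unsmooth}
\frac{\PP(\V=z)}h=\frac12G\Big(z+\frac{i\pi}{2\omega}\Big)+\frac12G\Big(z-\frac{i\pi}{2\omega}\Big)+O(\epsilon_n).
\end{equation}

Let $\Psi=f_n+\epsilon_n$.
Lemma \ref{smooth} shows that $|G|\le C\Psi$ on the real line.
We have $|\psi'|\le2T\psi+Ce^{-T^2/4}$ almost everywhere, so $|\Psi'|\le2T\Psi$.
Since also $\epsilon_n\le\Psi\le2$,
\begin{equation}\label{loglip}
|\log\Psi(z+u)-\log\Psi(z)|\le C\min(T|u|,T^2).
\end{equation}
The functions $e^{\pm iTu}G(u)$ are bounded and analytic in the upper and lower half-plane respectively.
So the logarithms of their moduli are at most the Poisson integrals of their boundary values.
With a standard Cauchy variable $\mathcal C$, this gives, for real $u,v$,
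\[
\log|G(z+u+iv)|\le\log\Psi(z)+C+T|v|+C\,\E\min(T|u+v\mathcal C|,T^2).
\]
If $|u+iv|\le1/(T\log n)$, the last two terms are $O(1)$, because $\E\min(|\mathcal C|,n)=O(\log n)$.
So $|G|\le C\Psi(z)$ on this disc around $z$.
Cauchy's estimate now yields
\[
G\Big(z\pm\frac{i\pi}{2\omega}\Big)=G(z)+O\Big(\frac{T\log n}{\omega}\Psi(z)\Big).
\]
We insert this and Lemma \ref{smooth} in (\ref{unsmooth}), and note that $\epsilon_n\le e^{-n^\rho}$.
To compare the additive error with the main term, note that (\ref{Rtail}) gives $f_n(z)\ge n^{-C}e^{-\nu(z)}$ for $0\le z\le n$.
Also $f_n(z)\ge\PP(R\le1)\psi(z-1)$ for $z<0$.
As $\rho$ can be taken arbitrarily close to $3/8$, we arrive at the main result.

\begin{theorem}\label{main}
For every $\rho<3/8$ there is $\delta>0$ such that, uniformly in $z\in\mathcal L$,
\[
\PP(\V=z)=\big(1+O(n^{-\delta})\big)\,hf_n(z)+O(e^{-n^\rho}).
\]
For every $\varepsilon>0$, the last term can be omitted when $-n^{3/16-\varepsilon}\le z\le n^{1/4-\varepsilon}$, with $\delta$ depending on $\varepsilon$.
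\end{theorem}

\subsection{Scaling of the tail}
Put $a_n=(n/2)^{1/6}$, so that $\nu(ra_n)=a_n^2\sqrt r$.
The variable $\nu(R)$ does not depend on $n$, and $\E e^{\theta\nu(R)}<\infty$ for $\theta<1$ by (\ref{Rtail}).

Let $0<\lambda<\frac32$ and $-n^{1/4}\le z\le\lambda a_n$.
The elementary inequality $\lambda r-r^2/2\le(2\lambda/3)^{3/2}\sqrt r$ gives
\[
\frac{\psi(z-R)}{\psi(z)}\le e^{zR-R^2/2}\le\exp\big((2\lambda/3)^{3/2}\nu(R)\big).
\]
For fixed $g_1,g_2$, the left side tends to $1$ uniformly in $z$.
By dominated convergence, $f_n(z)/\psi(z)\to1$ uniformly.

Now let $z/a_n\to\lambda\in(0,\infty)$, and put
\[
J(\lambda)=\min_{r\ge0}\Big\{\frac{(\lambda-r)^2}2+\sqrt r\Big\}.
\]
We have $\psi(z-R)\le C\varphi(z-R)$ and $\frac12(z-R)^2+\nu(R)\ge a_n^2J(z/a_n)$.
So for each $0<\theta<1$,
\[
f_n(z)\le Ce^{-\theta a_n^2J(z/a_n)}\,\E e^{\theta\nu(R)}.
\]
Conversely, take a minimizer $r$ and apply (\ref{Rtail}) at $ra_n$.
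This gives $f_n(z)\ge\exp(-(J(\lambda)+o(1))a_n^2)$.
The elementary inequality above shows that $J(\lambda)=\lambda^2/2$ for $\lambda\le\frac32$.
The choice $r=1$ shows that $J(\lambda)\le\lambda^2/2-(\lambda-\frac32)$.
Theorem \ref{main} transfers these estimates to $\V$.

\begin{theorem}\label{threshold}
Let $\varepsilon>0$. Uniformly in $z\in\mathcal L$ with $-n^{3/16-\varepsilon}\le z\le(\frac32-\varepsilon)a_n$,
\begin{equation}\label{cramer}
\PP(\V=z)=(1+o(1))\,h\,\varphi(z)\exp\Big(\frac{5\sqrt2\,z^3}{3\sqrt n}\Big).
\end{equation}
If $z\in\mathcal L$ and $z/a_n\to\lambda\in(0,\infty)$, then $a_n^{-2}\log\PP(\V=z)\to-J(\lambda)$.
In particular, for every $\lambda>\frac32$ the probability exceeds the right side of (\ref{cramer}) by a factor at least $\exp(c_\lambda n^{1/3})$, with $c_\lambda>0$.
\end{theorem}

\subsection{Expansion in the center}
For a fixed integer $r\ge0$, put
\begin{gather*}
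\Pi_r(t)=(\kappa_2-1)\frac{(it)^2}2+\sum_{m=3}^{r+2}\kappa_m\frac{(it)^m}{m!},\\
\varphi_{n,r}(z)=\frac1{2\pi}\int_{\mathbb R}e^{-itz-t^2/2}\sum_{j=0}^r\frac{\Pi_r(t)^j}{j!}\,dt .
\end{gather*}
Thus $\varphi_{n,r}$ is $\varphi$ times a polynomial.
We truncate the cumulant series, as is usual in the method of cumulants \cite{SaSt}.
Let $m_0=2\lceil\log^3n\rceil$ and $\mathcal K(t)=\sum_{m=2}^{m_0}\kappa_m(it)^m/m!$.
For complex $|t|\le\sqrt{m_0}$, the bounds of Lemma \ref{cum} on successive terms decrease by a factor at least $2$. So
\[
\mathcal K(t)+t^2/2=\Pi_r(t)+O(n^{-(r+1)/2}|t|^{r+3})=o(1).
\]
By Cauchy's estimate, the coefficient of $t^j$ in $e^{\mathcal K}$ is $O(e^{m_0/2}m_0^{-j/2})$.
The functions $e^{\mathcal K}$ and $\chi$ have the same coefficients up to order $m_0$, so this also bounds $\E\V^{m_0}/m_0!$.
For real $|t|\le\log n$, Taylor's formula therefore gives
\[
|\chi(t)-e^{\mathcal K(t)}|\le Ce^{m_0/2}(|t|/\sqrt{m_0})^{m_0}\le e^{-m_0}.
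\]
On this interval $\chi$ thus differs from the Fourier transform of $\varphi_{n,r}$ by $O(n^{-(r+1)/2}e^{-t^2/4}+e^{-m_0})$.
By Lemma \ref{cf}, the rest of the inversion integral is smaller than any power of $1/n$.
Hence $h^{-1}\PP(\V=z)=\varphi_{n,r}(z)+O(n^{-(r+1)/2})$ on $\mathcal L$.

The error can be made summable.
For $|z|\le n$, apply the estimate with $r+4$ and use $\varphi_{n,r+4}-\varphi_{n,r}=O(n^{-(r+1)/2}e^{-z^2/4})$.
For $|z|>n$, use Markov's inequality; every fixed moment of $\V$ is bounded by Lemma \ref{cum}.

\begin{theorem}\label{edge}
For every integer $r\ge0$ and all $z\in\mathcal L$,
\[
\big|h^{-1}\PP(\V=z)-\varphi_{n,r}(z)\big|\le\frac{C_r\,n^{-(r+1)/2}}{1+z^2}.
\]
\end{theorem}

\section{Proposed test}
We keep the statistic of \cite{IU} and change its reference distribution.
Take $f=\varphi_{n,2}$ when uniformity of the p-values matters, and $f=f_n$ for very small significance levels.
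\begin{enumerate}
\item Obtain $S_0(X),\dots,S_{n-1}(X)$ by the fast Fourier transform.
\item Set
\[
\V=\frac1{\sqrt{8n^5}}\sum_{j=0}^{n-1}|S_j(X)|^4-\frac{2n+\tau-2}{\sqrt{8n}} .
\]
\item Output the following number, truncated to $[0,1]$:
\[
p=2\min\Big(\int_{-\infty}^{\V}f(z)\,dz,\ \int_{\V}^\infty f(z)\,dz\Big).
\]
\end{enumerate}
The shortened sum in \cite[Section 3]{IU} counts $S_0$ twice and omits $S_{n/2}$.
Our results require the full sum in step 2.
The statistic still costs $O(n\log n)$ operations.
The function $f$ depends only on $n$, and the cumulants in $\varphi_{n,2}$ are given by the finite sum (\ref{diagram}).

\section{Evaluation of Type 1 error of test}
The evaluation is analytic and uses no simulation.

\subsection{Normal reference distribution}
Summing Theorem \ref{edge} with $r=1$ and using Lemma \ref{cum}, we get, uniformly in real $z$,
\[
\PP(\V\le z)=\Phi(z)+\frac{\gamma}{\sqrt n}(1-z^2)\varphi(z)+O(n^{-1}).
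\]
So the Kolmogorov distance to the normal law is $\frac5{3\sqrt{\pi n}}+O(n^{-1})$.
The correction is even in $z$ and cancels in the law of $|\V|$.
The p-value of \cite{IU} therefore satisfies $\PP(p\le\alpha)=\alpha+O(n^{-1})$ uniformly in $\alpha\in[0,1]$.
Its relative error is not bounded, however.
At level $\alpha=\exp(-\lambda^2a_n^2/2)$ with $\lambda>\frac32$, Theorem \ref{threshold} gives $\PP(p\le\alpha)\ge\alpha\exp(c_\lambda n^{1/3})$.

\subsection{Proposed reference distributions}
Realize $\V$ as the quantile of a uniform variable $\mathcal U$ on $[0,1]$.
On the event $\V=z$, the variable $\mathcal U$ lies between $\PP(\V<z)$ and $\PP(\V\le z)$.
The variable $p^*=2\min(\mathcal U,1-\mathcal U)$ is exactly uniform.

Let $f=\varphi_{n,2}$.
By Theorem \ref{edge}, both probabilities equal $\int_{-\infty}^zf+O(n^{-3/2})$.
Since $\int_{\mathbb R}f=1$, we get $p=p^*+O(n^{-3/2})$, and so
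\[
\sup_{0\le\alpha\le1}|\PP(p\le\alpha)-\alpha|=O(n^{-3/2}).
\]
No function of $\V$ achieves a smaller order, because $\V$ has an atom of size $(1+o(1))h/\sqrt{2\pi}$.

Let $f=f_n$.
By (\ref{loglip}), the integral of $f_n$ over $[z,z+h]$ or $[z-h,z]$ is $(1+O(hT))hf_n(z)+O(\epsilon_n)$.
We always have $|\V|\le n^{3/2}$, and by (\ref{Rtail}) the mass of $f_n$ outside this range is $O(e^{-\sqrt n})$.
Summing Theorem \ref{main} over either tail, with or without its endpoint, gives $p=(1+O(n^{-\delta}))p^*+O(n^3e^{-n^\rho})$.
Hence, for every $\varepsilon>0$ there is $\delta>0$ such that
\[
\PP(p\le\alpha)=(1+O(n^{-\delta}))\,\alpha\qquad\text{uniformly for }\exp(-n^{3/8-\varepsilon})\le\alpha\le1 .
\]

\section{Conclusion}
We strengthened the normal limit for the variance of the power spectrum to an asymptotic formula for each point probability.
The formula shows that the corrected normal law ends at $\frac32(n/2)^{1/6}$ standard deviations, and it describes the tail beyond that point through the real Fourier coefficients.
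Together with the expansions in the center, it gives one p-value with absolute error of optimal order and another with vanishing relative error at very small levels.

The exponent $3/8$ in Theorem \ref{main} comes from our method, and we do not claim that it is sharp.
Finding the full range of the formula, and treating the aperiodic statistic of \cite{KR}, are left for future work.

\end{document}
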